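# Graham's Bound and the Shortest-Job-First Intuition upon Uniform Multiprocessor Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study work-conserving preemptive schedules of independent jobs, released together, upon $m$ uniform processors. Such schedules describe the transient phase of a mode change. Shortest-Job-First is known not to maximize the makespan. We prove that no work-conserving schedule is longer than it by a factor greater than $2m/(m+1)$, and that this factor is attained for every $m$. The proof rests on an extension of Graham's bound to uniform platforms. This extension is the least symmetric convex bound valid for all work-conserving schedules, including those whose priorities change at run-time. For that class, it also gives the exact worst-case ratio to the optimal makespan upon every platform. Over platforms with $d$ distinct speeds, the supremum of this ratio is $2d$. Over $m$-processor platforms with log-convex speeds and at most $m$ jobs, it is a Landau constant, $\frac1\pi\ln m+O(1)$.

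## 1 Introduction

When a real-time system changes mode, the pending jobs of the old mode must be completed. The instants at which they leave the processors determine when the new mode can start. Under schedulers such as EDF, the priorities of these jobs are unknown at design-time, so the designer needs bounds that cover every priority order.

Meumeu Yomsi, Nelis and Goossens [10] studied this problem upon uniform platforms, and refuted two intuitions by small examples. The first is that Shortest-Job-First (SJF), which keeps long jobs on slow processors, maximizes the makespan. The second is that Graham's bound [4] for identical processors stays valid when the number of processors is replaced by their total speed. We ask the two questions that these examples suggest. *How wrong can the first intuition be, and what is the correct form of the second?*

**Related work.** Upper bounds on the instants at which processors become idle are given in [10], and two further makespan bounds appear in [11]. Jiang et al. [6] give a bound that also covers precedence constraints, using the parameter $\lambda$ of Funk, Goossens and Baruah [2]. The optimal preemptive makespan is classical [3, 5]. Ebenlendr and Sgall [1] compared preemptive list schedules, which are the fixed-priority schedules of [10], with the optimum and obtained a worst-case ratio of $\Theta(\log m)$. This order of growth is therefore not new. Our concern is with exact values.

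**This research.** For independent jobs released together, we obtain the following results.

1. For each idle instant, we construct the least symmetric convex bound valid for all work-conserving schedules. It is never larger than the bounds of [6, 10, 11] mentioned above. For the makespan, it can be smaller than all of them by a factor $\Omega(m^{1/4}/\log m)$.
2. Every work-conserving makespan is at most $2m/(m+1)$ times that of SJF, and this is tight even for fixed priorities. If the speeds are log-convex and there are at most $m$ jobs, SJF is exactly the worst case.
3. For every platform, we compute the worst ratio of a work-conserving makespan to the optimum. It is at most $2d$ when there are $d$ distinct speeds, and at most $1+\ln P$ when the total speed is $P$ times the largest speed. Both values are exact suprema, even for fixed priorities. In terms of $m$ alone, we place the supremum between $\frac1\pi\ln m-O(1)$ and $\frac12\ln m+O(1)$. We close this last gap only for log-convex speeds.

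**Paper organization.** Section 2 describes the model and Section 3 gives two basic lemmas. Section 4 constructs the bound. Sections 5 and 6 compare work-conserving schedules with SJF and with the optimum, respectively. Section 7 gives examples, and Section 8 concludes.

## 2 Model of computation

### 2.1 Job specifications

There are $n$ independent jobs $J_1,\dots,J_n$, all released at time $0$, with requirements $C=(C_1,\dots,C_n)\in\mathbb R_{\ge0}^n$. We write $C_{[1]}\ge\dots\ge C_{[n]}$ for the sorted requirements. A job is *active* while its remaining requirement is positive.

### 2.2 Platform specifications

A platform $s$ consists of $m$ processors with speeds $s_1\ge\dots\ge s_m>0$. This is the reverse of the indexing in [10]. We add dummy processors with $s_k=0$ for $k>m$, and put $S_k=s_1+\dots+s_k$. For a vector $\alpha$, let

$$(\alpha*s)_k=\sum_{i=1}^k\alpha_i\,s_{k+1-i}.$$

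The platform is *log-convex* if $s_k^2\le s_{k-1}s_{k+1}$ for $1<k<m$. Geometric speeds and power-law speeds are examples.

### 2.3 Scheduler specifications

Preemptions and migrations are free and finite in number. At any instant, a job uses at most one processor and a processor runs at most one job.

**Definition 1 (Work-conserving schedule).** A schedule is *work-conserving* if processors $1,\dots,\min(k,m)$ are busy whenever $k$ jobs are active.

We place waiting jobs on dummy processors, so that $k$ active jobs occupy processors $1,\dots,k$. The schedule is *Fixed-Job-Priority* (FJP) if they always occupy these processors in the order of one fixed priority list. SJF is the FJP schedule in which shorter jobs have higher priority.

For $1\le q\le\min(m,n)$, let $T_q$ be the first instant at which fewer than $q$ jobs are active. This is $\operatorname{step}_{m-q+1}$ in [10], and $T_1$ is the makespan. We write $\mathrm{SJF}(C)$ for the makespan of SJF, and $\mathrm{MAX}(C)$ for the supremum of $T_1$ over all work-conserving schedules. The maximum over FJP schedules lies between these two values.

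## 3 Definitions and observations

**Definition 2 (Certificate).** A vector $\alpha\in\mathbb R^n_{\ge0}$ is a *$q$-certificate* if $\sum_{i=1}^k\alpha_is_{\sigma(i)}\ge1$ for every $k\in\{q,\dots,n\}$ and every permutation $\sigma$ of $\{1,\dots,k\}$.

The $q$-certificates form a convex set. By the rearrangement inequality, the sum is least when the smallest entries of $\alpha$ meet the largest speeds. A non-increasing vector $\alpha\ge0$ is thus a $q$-certificate if and only if $(\alpha*s)_k\ge1$ for $q\le k\le n$.

**Lemma 1.** *If $\alpha$ is a $q$-certificate, then every work-conserving schedule satisfies $T_q\le\sum_i\alpha_iC_{[i]}$.*

**Proof.** Let $R_i(t)$ be the $i$-th largest remaining requirement at time $t$. The function $\Phi(t)=\sum_i\alpha_iR_i(t)$ is continuous and non-negative.

Split $[0,T_q]$ into finitely many intervals, inside which neither the assignment nor the order of the remaining requirements changes. If $k\ge q$ jobs are active in such an interval, then $R_1,\dots,R_k$ decrease at rates that form a permutation of $s_1,\dots,s_k$, and the other $R_i$ vanish. Hence $\Phi'\le-1$, and so $T_q\le\Phi(0)$. ∎

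Sorting the remaining requirements is a form of the usual exchange argument for uniform processors; see [9].

**Definition 3 (Ordered schedule).** For $x\in\mathbb R^n_{\ge0}$, the *ordered schedule* runs phases $n,n-1,\dots,1$ in this order. Phase $k$ lasts $x_k$ and places each $J_i$ with $i\le k$ on processor $k+1-i$.

**Lemma 2.** *The ordered schedule is the FJP schedule, with priorities $J_n>\dots>J_1$, of the requirements $C_i=\sum_{k\ge i}x_ks_{k+1-i}$. Its makespan is $\sum_kx_k$, and every vector $\alpha$ satisfies*

$$\sum_i\alpha_iC_i=\sum_kx_k\,(\alpha*s)_k. \tag{1}$$

*If $C_1\ge\dots\ge C_n$, then the SJF schedule is an ordered schedule.*

**Proof.** During phase $k$, the jobs with index above $k$ are completed and the others are placed in priority order. Processor $1$ is always busy. Exchanging the two sums gives (1).

Under SJF, $J_{i+1}$ starts with no more work than $J_i$ and runs at least as fast while both are active. The completion times therefore satisfy $f_1\ge\dots\ge f_n$. Take $x_k=f_k-f_{k+1}$, with $f_{n+1}=0$. ∎

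## 4 Determination of the upper bounds

### 4.1 The weights

The following weights depend on $s$, $n$ and $q$, but not on the requirements.

> **Algorithm 1 (Weights).**
>
> Set $w_1=\dots=w_q=1/S_q$ and $a=q$. While $a<n$:
>
> 1. Compute $\displaystyle\gamma=\max_{a<k\le n}\frac{1-\sum_{i\le a}w_is_{k+1-i}}{S_{k-a}}$, and let $b$ be the least maximizing index.
> 2. Set $w_{a+1}=\dots=w_b=\gamma$, and then $a=b$.

We call the integer intervals $(0,q]$ and $(a,b]$ the *blocks*. A new block adds $\gamma(S_{k-a}-S_{k-b})$ to the sum of step 1 for each $k>b$, so $O(n^2)$ arithmetic operations suffice. Put $g_k=(w*s)_k$.

**Lemma 3.** *The weights have the following properties.*

1. *$w_1\ge\dots\ge w_n\ge0$.*
2. *$g_k\ge1$ for $q\le k\le n$, with equality at the last index of each block.*
3. *$w_kS_k\le1$ for all $k$.*
4. *If $k$ lies in a block $(a,b]$ other than the first, then $g_k\le2-S_a/S_b$.*

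**Proof.** The number $\gamma$ is the least constant which, if given to all remaining weights, ensures $g_k\ge1$ for every $k>a$. It makes the constraint at $b$ tight. This proves item 2.

The value of the preceding block is also such a constant. For the first block this holds because $S_k\ge S_q$, and for later blocks it holds by construction. Hence $\gamma\le w_a$. If $w_1,\dots,w_a\ge0$, then $\sum_{i\le a}w_is_{a+2-i}\le g_a=1$, so $\gamma\ge0$. Item 1 follows by induction.

For $k$ in a block $(a,b]$, we have $w_kS_k\le w_bS_b\le g_b=1$, which is item 3. If $a\ge1$, then

$$g_k=w_bS_k+\sum_{i\le a}(w_i-w_b)s_{k+1-i}\le w_bS_k+\sum_{i\le a}(w_i-w_b)s_{a+1-i}=1+w_b(S_k-S_a).$$

Item 4 follows from $w_b\le1/S_b$. ∎

### 4.2 The least symmetric convex bound

Define

$$B_q(C)=\sum_{i=1}^nw_iC_{[i]}.$$

Since $w$ is non-increasing, $B_q(C)$ is the maximum of $\sum_iw_iC_{\sigma(i)}$ over all permutations $\sigma$. It is therefore symmetric and convex. Let $\bar C$ be obtained by sorting $C$ and replacing the entries of each block by their average. Then $B_q(\bar C)=B_q(C)$.

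**Theorem 1.** *Fix a platform, a number $n$ of jobs, and $q\le\min(m,n)$.*

1. *Every work-conserving schedule of $C$ satisfies $T_q\le B_q(C)$.*
2. *Some work-conserving schedule of $\bar C$, not necessarily FJP, satisfies $T_q=B_q(C)$.*
3. *If a symmetric convex function $f$ on $\mathbb R_{\ge0}^n$ bounds $T_q$ for all requirements and all work-conserving schedules, then $f\ge B_q$.*

**Proof.** Item 1 follows from Lemmas 1 and 3.

For item 2, let the blocks be $I_1,\dots,I_L$, with last indices $b_1<\dots<b_L$ and average requirements $c_1\ge\dots\ge c_L$. We run stages $t=L,\dots,1$, of lengths $y_t$. In stage $t$, for each $r\le t$, the jobs of $I_r$ rotate in equal turns over the processors $\{b_t+1-i:i\in I_r\}$. Let $\sigma_{r,t}$ be the average speed of these processors. Then $\sigma_{r,t}\le\sigma_{r+1,t}$ for $r<t$, and $\sigma_{t,t}>0$.

Choose $y_L,\dots,y_1$ successively so that $\sum_{t\ge r}y_t\sigma_{r,t}=c_r$. With $c_{L+1}=0$, backward induction gives

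$$y_r\sigma_{r,r}=c_r-\sum_{t>r}y_t\sigma_{r,t}\ge c_r-\sum_{t>r}y_t\sigma_{r+1,t}=c_r-c_{r+1}\ge0.$$

We thus obtain a schedule of $\bar C$. In stage $t$, at most $b_t$ jobs are active and processors $1,\dots,\min(b_t,m)$ are busy. The schedule is therefore work-conserving, and $T_q=\sum_ty_t$ because $b_t\ge q$. Since $w$ is constant on blocks,

$$B_q(\bar C)=\sum_ty_tg_{b_t}=\sum_ty_t=T_q.$$

For item 3, note that $\bar C$ is an average of permutations of $C$. Hence $f(C)\ge f(\bar C)\ge B_q(C)$, by item 2. ∎

Upon identical unit-speed processors with $q=1$, Algorithm 1 returns $(1,0,\dots,0)$ if $n\le m$, and $(1,\frac1m,\dots,\frac1m)$ otherwise. These are the two cases of Graham's bound as stated in [10, Lemma 5].

### 4.3 Consequences for the validity tests

Let $\lambda=\max_{k\le m}(S_m-S_k)/s_k$. After collecting terms, each earlier bound has the form $\sum_i\alpha_iC_{[i]}$ with $\alpha$ non-increasing.

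| Source | Instant | Coefficients |
|---|---|---|
| [10, Theorem 2] | $T_q$ | $\alpha_i=\frac1{S_q}\left(1-\frac{\max(S_i-S_q,\,0)}{S_m}\right)$ |
| [6, Theorem 1] | $T_1$ | $\alpha_1=\frac{1+\lambda}{S_m}$, and $\alpha_i=\frac1{S_m}$ for $i>1$ |
| [11, Section 8.4] | $T_1$ | $\alpha_i=\frac1{S_m}+\left(\frac1{s_1}-\frac1{S_m}\right)\beta^{i-1}$, with $\beta=1-\frac{s_m}{s_1}$ or $\beta=\frac\lambda{1+\lambda}$ |

**Corollary 1.** *For every input, $B_q$ is at most each of these bounds on $T_q$.*

**Proof.** By Lemma 1 and Theorem 1, it suffices to check that $(\alpha*s)_k\ge1$ for $k\ge q$.

In the first row, $S_m\ge S_k$ gives $\alpha_k\ge1/S_k$, and $(\alpha*s)_k\ge\alpha_kS_k$. In the second row, $(\alpha*s)_k=(S_k+\lambda s_k)/S_m\ge1$.

In the third row, the case $k\ge m$ is immediate. For $k<m$, we need $h_k(S_m-s_1)/s_1\ge S_m-S_k$, where $h_1=s_1$ and $h_k=\beta h_{k-1}+s_k$. For the first value of $\beta$, induction gives $h_k\ge s_1$. For the second, $h_k\ge\beta^{k-1}s_1$, while the definition of $\lambda$ gives $S_m-S_k\le\beta(S_m-S_{k-1})$ and hence $S_m-S_k\le\beta^{k-1}(S_m-s_1)$. ∎

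The function $B_q$ is non-decreasing in each requirement. Evaluated at the worst-case execution times of the old-mode tasks, it can therefore replace $\widehat{\operatorname{step}}_{m-q+1}$ in both validity tests of [10].

We can also say exactly when the naive extension of Graham's bound is safe.

**Corollary 2.** *Let $n>m$. The expression $C_{[1]}/s_1+\sum_{i>1}C_{[i]}/S_m$ bounds every FJP makespan, for all $C$, if and only if $1+\lambda=S_m/s_1$.*

**Proof.** If equality holds, the expression is the second row of the table. Otherwise some $k\in\{2,\dots,m\}$ satisfies $(S_m-S_{k-1})/s_k>S_m/s_1$. Take the ordered schedule with $x_1=x_k=1$ and all other phases empty. Its makespan is $2$ and $J_1$ is its largest job. By (1), the expression equals $1+s_k/s_1+S_{k-1}/S_m<2$. ∎

## 5 Comparison with Shortest-Job-First

From now on $q=1$, and "certificate" means $1$-certificate. Lemmas 1 and 2 show that every certificate $\alpha$ satisfies

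$$\mathrm{MAX}(C)\le\sum_i\alpha_iC_{[i]}\le\mathrm{SJF}(C)\cdot\max_{k\le n}(\alpha*s)_k. \tag{2}$$

With $\alpha=w$, Lemma 3 gives

$$\mathrm{SJF}(C)\le\mathrm{MAX}(C)\le B_1(C)\le\Big(2-\frac{s_1}{S_m}\Big)\mathrm{SJF}(C).$$

Thus $B_1$ is always within a factor $2-1/m$ of the maximum FJP makespan. To obtain the exact constant for SJF, we mix $w$ with a certificate that is not monotone.

### 5.1 Arbitrary platforms

**Theorem 2.** *For every $m$-processor platform and all requirements $C$,*

$$\mathrm{MAX}(C)\le\frac{2m}{m+1}\,\mathrm{SJF}(C).$$

*For every $m$, this factor is attained by an FJP schedule upon identical processors.*

**Proof.** The case $m=1$ is trivial. Let $m\ge2$, and scale the speeds so that $s_1=1$. Then $S_k\le m$ for all $k$. Put $\kappa=\frac{m-1}{m+1}$. By (2), it suffices to find a certificate $\alpha$ with $(\alpha*s)_k\le1+\kappa$ for all $k$.

We have $w_1=g_1=1$. In a block $(a,b]$ with $a\ge2$, Lemma 3 gives

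$$g_k\le2-S_2/S_m\le2-2/m<1+\kappa.$$

So $w$ can fail only in the second block, which we denote by $(1,b]$. Suppose that it fails, and let $p$ be the last index with $g_p>1+\kappa$. Since $g_b=1$, we have $p<b$. Put $G=\max_{p<\ell\le n}g_\ell$, so that $1\le G\le1+\kappa$.

*Step 1: an estimate for $w$.* We claim that

$$g_k\le1+s_k(1-G/m)\qquad(2\le k\le p). \tag{3}$$

Throughout the second block, $w_b\le1/S_b$ gives

$$g_k=s_k+w_bS_{k-1}\le1+s_k-\frac{S_b-S_{k-1}}{S_b}. \tag{4}$$

It remains to show that $s_kG/m\le(S_b-S_{k-1})/S_b$. Choose $\ell>p$ with $g_\ell=G$.

- If $\ell\le b$, then $G\le1+s_\ell$ by (4). Hence $s_kG\le s_k+s_\ell\le S_b-S_{k-1}$, and we use $m\ge S_b$.
- If $\ell>b$, then Lemma 3 gives $G\le2-S_b/m\le m/S_b$, and we use $s_k\le S_b-S_{k-1}$.

*Step 2: a second certificate.* Let $z_i=1-s_i$ for $2\le i\le p$, and $z_i=1$ otherwise. Fix $k$ and put $r=\min(k,p)$. The $r$ smallest entries among $z_1,\dots,z_k$ are, in order, $1-s_2,\dots,1-s_r,1$. By rearrangement, every permutation $\sigma$ satisfies

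$$\sum_{i\le k}z_is_{\sigma(i)}\ge\sum_{i=2}^r(1-s_i)s_{i-1}+s_r\ge\sum_{i=2}^r(s_{i-1}-s_i)+s_r=1.$$

So $z$ is a certificate. Moreover, $(z*s)_k\le m$ for all $k$, and

$$(z*s)_k\le s_k+(1-s_k)S_{k-1}\le1+(1-s_k)(m-1)\qquad(2\le k\le p). \tag{5}$$

*Step 3: the mixture.* Let $\theta=(1+\kappa-G)/(m-G)$. This is a decreasing function of $G\in[1,1+\kappa]$, and $m-1-\kappa=m\kappa$. Therefore

$$0\le\theta(m-1)\le\kappa,\qquad(1-\theta)(1-G/m)=\kappa.$$

The vector $\alpha=(1-\theta)w+\theta z$ is a certificate with $(\alpha*s)_1=1$. For $k>p$,

$$(\alpha*s)_k\le(1-\theta)G+\theta m=1+\kappa.$$

For $2\le k\le p$, inequalities (3) and (5) give

$$(\alpha*s)_k\le1+s_k\kappa+(1-s_k)\kappa=1+\kappa.$$

This proves the inequality.

*Tightness.* Take $m$ unit-speed processors, $m$ jobs of size $m$ and $m$ jobs of size $1$. SJF ends at time $m+1$. Now give the highest priorities to $m-1$ long jobs, and the next ones to the short jobs. The last long job starts at time $m$ and ends at time $2m$. ∎

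No constant factor holds for all idle instants. Upon the same platform, with $m-1$ jobs of size $m$ and $m$ unit jobs, SJF gives $T_m=1$ while the reverse order gives $T_m=m$.

### 5.2 Log-convex platforms

**Theorem 3.** *If the platform is log-convex and $n\le m$, then $\mathrm{SJF}(C)=\mathrm{MAX}(C)=B_1(C)$.*

**Proof.** Define $u_1,\dots,u_m$ by $(u*s)_k=1$ for $k\le m$. By induction $u\ge0$, since

$$s_1u_{k+1}=1-\sum_{i\le k}u_is_{k+2-i}\ge1-(u*s)_k=0.$$

That $u$ is non-increasing is Kaluza's theorem [7], whose short proof we recall. Put $d_i=u_i-u_{i+1}$. Subtracting consecutive defining equations gives $\sum_{i\le k}d_is_{k+1-i}/s_{k+1}=u_1$ for $1\le k<m$. Thus $d_1>0$, and subtracting once more gives, for $k\ge2$,

$$d_k\frac{s_1}{s_{k+1}}=\sum_{i<k}d_i\Big(\frac{s_{k-i}}{s_k}-\frac{s_{k+1-i}}{s_{k+1}}\Big).$$

Each bracket is non-negative by log-convexity, so $d_k\ge0$ by induction.

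Hence $(u_1,\dots,u_n)$ is a non-increasing certificate. Theorem 1 and (1) now give $B_1(C)\le\sum_iu_iC_{[i]}=\mathrm{SJF}(C)$. ∎

## 6 Comparison with an optimal scheduler

The least makespan over all preemptive schedules is [3, 5]

$$\mathrm{OPT}(C)=\max_{j\le n}\frac{C_{[1]}+\dots+C_{[j]}}{S_j}. \tag{6}$$

Let $\rho_n(s)$ be the supremum of $\mathrm{MAX}(C)/\mathrm{OPT}(C)$ over non-zero $C\in\mathbb R^n_{\ge0}$, and let $\rho(s)=\sup_n\rho_n(s)$.

### 6.1 The ratio of a given platform

**Theorem 4.** *For every platform, $\rho_n(s)=\sum_{i\le n}w_is_i$ and $\rho(s)=\rho_{2m}(s)$.*

**Proof.** Let $\alpha$ be a non-increasing certificate, and put $\alpha_{n+1}=0$. Lemma 1, summation by parts and (6) give

$$\mathrm{MAX}(C)\le\sum_j(\alpha_j-\alpha_{j+1})\sum_{i\le j}C_{[i]}\le\mathrm{OPT}(C)\sum_i\alpha_is_i. \tag{7}$$

Taking $\alpha=w$ gives the upper bound. Conversely, let $C=(s_1,\dots,s_n)$. Averaging within blocks does not increase prefix sums, so $\mathrm{OPT}(\bar C)\le1$. Theorem 1 gives $\mathrm{MAX}(\bar C)=\sum_iw_is_i$.

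Now let $w$ be the weights for $2m$ jobs. From $1\le g_{2m}\le w_mS_m$, every initial segment of $(w_1,\dots,w_m,w_m,w_m,\dots)$ is a certificate. Hence (7) gives $\rho_n\le\rho_{2m}$ for all $n$. ∎

**Theorem 5.** *A platform with $m$ processors and $d$ distinct speeds satisfies*

$$\rho(s)\le\min\Big\{2d,\;\;1+\ln\frac{S_m}{s_1},\;\;1+\tfrac12\ln(2m-1)\Big\}.$$

**Proof.** Take the weights for $2m$ jobs, and put $W_k=w_1+\dots+w_k$. If $k$ is the last processor of a given speed, then the processors of that speed contribute at most $s_kW_k\le g_k\le2$ to $\sum_iw_is_i$. This proves the first bound.

The first block contributes $1$. Intersect the other blocks with $\{1,\dots,m\}$, and let $(a,k]$ be a resulting non-empty piece. Its contribution is $c=w_k(S_k-S_a)$. Since $w_kS_k\le1$,

$$c\le1-S_a/S_k\le\ln(S_k/S_a).$$

Summing over the pieces proves the second bound.

Next, $s_aW_a\le g_a=1$ implies $W_a(S_k-S_a)\le k-a$. Consequently $W_k-W_a=w_k(k-a)\ge cW_a$, and

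$$\frac{W_kS_k}{W_aS_a}\ge\frac{1+c}{1-c}\ge e^{2c}.$$

On the other hand,

$$W_kS_k-W_aS_a=W_a(S_k-S_a)+(k-a)w_kS_k\le2(k-a).$$

Since $W_1S_1=1$, these two inequalities yield $e^{2(\rho(s)-1)}\le W_mS_m\le2m-1$. ∎

### 6.2 Worst-case platforms

**Theorem 6.** *Let $P>1$ and $d\ge1$. The supremum of $T_1/\mathrm{OPT}$ over all job sets and FJP schedules is $1+\ln P$ for the class of platforms with $S_m/s_1=P$. It is $2d$ for the class of platforms with $d$ distinct speeds.*

**Proof.** Theorem 5 gives the upper bounds. For the lower bounds, we repeatedly extend an ordered schedule. Suppose that it has $n$ jobs and makespan $T$, upon $m$ processors of total speed $S$. Append $N$ processors of speed $\varepsilon<s_m$, and put $\tau=N\varepsilon/(S+N\varepsilon)$. We keep $x_1,\dots,x_n$ and add phases with higher indices; those not specified below are empty. The requirements are then redefined by Lemma 2. Note that a job occupies a given processor in at most one phase.

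*First extension.* Give length $\tau/N$ to each of the $N$ phases in $(n+m+N,\;n+m+2N]$. The old jobs wait during these phases, and each gains at most $\varepsilon T$ units of work in the old phases. Each new job has size at most $(\tau/N)(S+N\varepsilon)=\varepsilon$, and the new jobs have total size at most $N\varepsilon$.

By (6), the new jobs can be completed on the new processors in time $1$. The optimum of the old jobs on the old processors grows by at most $n\varepsilon T/s_1$. This tends to $0$ as $N\to\infty$ with $N\varepsilon$ fixed. The makespan of the ordered schedule becomes $T+\tau$.

Start with one unit job on one unit-speed processor. Apply this extension $h$ times, each time multiplying the total speed by $P^{1/h}$. The optimum stays below $1+\delta$ for any prescribed $\delta>0$. The makespan is $1+h(1-P^{-1/h})$, which tends to $1+\ln P$.

*Second extension.* Put $n'=n+m+K$. Give length $1/K$ to each of the $K$ phases in $(n+m,\;n']$, and length $\tau/N$ to each of the $N$ phases in $(n'+m+N,\;n'+m+2N]$. Then:

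- each old job gains at most $\varepsilon(T+1)$ units of work;
- each of the $m+K$ jobs with index in $(n,n']$ has size at most $\varepsilon+S/K$;
- the remaining jobs have size at most $\varepsilon$ each, and at most $N\varepsilon$ in total.

By (6), all new jobs can be completed on the new processors within time

$$\max\Big\{1+\frac S{K\varepsilon},\;\;1+\frac{(m+K)(\varepsilon+S/K)}{N\varepsilon}\Big\}.$$

Choose $\varepsilon$ small, then $K$ large, then $N$ large. If the optimum was below $1+\delta$, it remains so. The makespan grows by $1+\tau$, which is arbitrarily close to $2$, and one speed has been added.

Start with Graham's example: $m$ unit-speed processors, $m(m-1)$ jobs of size $1/m$ and one unit job. Its optimum is $1$ and its SJF makespan is $2-1/m$. Take $m$ large and apply the second extension $d-1$ times. ∎

For a fixed number of processors, a classical sequence appears. Let

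$$v_k=\binom{2k-2}{k-1}4^{1-k},\qquad L_m=\sum_{k=1}^mv_k^2=1+\frac14+\frac9{64}+\dots+v_m^2.$$

Landau [8] showed that $L_m$ is the largest possible modulus of the sum of the first $m$ Taylor coefficients of an analytic function bounded by $1$ in the unit disc. Stirling's formula gives $L_m=\frac1\pi\ln m+O(1)$.

**Theorem 7.** *Every log-convex $m$-processor platform satisfies $\rho_m(s)\le L_m$ and $\rho(s)\le L_m+1$. Upon the log-convex platform $(v_1,\dots,v_m)$, SJF attains the ratio $L_m$ with $m$ jobs.*

**Proof.** Since $\sum_kv_kz^{k-1}=(1-z)^{-1/2}$, we have $(v*v)_k=1$ for all $k$.

Let $x_1,\dots,x_m$ be the phase lengths of SJF for $C=(s_1,\dots,s_m)$. By Theorems 3 and 4, $\rho_m(s)=B_1(C)=\sum_kx_k$. For $i,j\le m$ put $H_{ij}=x_{i+j-1}$, where $x_k=0$ for $k>m$. This matrix is symmetric and non-negative, and Lemma 2 says that $\sum_jH_{ij}s_j=s_i$. As in the Schur test,

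$$\sum_kx_k=\sum_{i,j}H_{ij}v_iv_j\le\frac12\sum_{i,j}H_{ij}\Big(v_i^2\frac{s_j}{s_i}+v_j^2\frac{s_i}{s_j}\Big)=L_m.$$

For more jobs, extend the vector $u$ of Theorem 3 by zeros. Then $\alpha_i=u_i+1/S_m$ defines a non-increasing certificate for every $n$. Since $\sum_iu_is_i=\sum_kx_k$, inequality (7) gives $\rho(s)\le L_m+1$.

Finally, the ratio $v_{k+1}/v_k=1-1/(2k)$ is increasing and below $1$, so $(v_1,\dots,v_m)$ is a log-convex platform. For $s=C=(v_1,\dots,v_m)$, we have $\mathrm{OPT}(C)=1$ and the displayed inequality is an equality. ∎

## 7 Numerical examples

We first return to the two counterexamples of [10]. For $s=(1,1)$ and $C=(7,5,3,2)$, SJF takes $10$ time units, and $B_1=12$ is the exact maximum.

For $s=(100,2,1)$ and $C=(100,10,10)$, the weights are $(0.01,\,0.0098,\,0.009704)$ and $B_1=1.19504$. This is exact by Theorem 3, and indeed the phases of SJF last $0.1$, $0.098$ and $0.99704$. The value $1.1968$ printed in [10] is thus slightly too large. The counterexample remains valid, since the naive expression is about $1.19417$.

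Lastly, take $s=C=(v_1,\dots,v_m)$. Here $B_1=L_m$ is exact. We have $S_k=\Theta(\sqrt k)$ for $k\le m$, and $\lambda=\Theta(m)$, so the first two rows of the table in Section 4.3 give $\Theta(\sqrt m)$. In the third row, $\alpha_i\ge\beta^{i-1}$ and $1-\beta=O(m^{-1/2})$, so the first $\lfloor\sqrt m\rfloor$ terms already contribute $\Omega(m^{1/4})$. All four earlier bounds therefore exceed $B_1$ by a factor $\Omega(m^{1/4}/\log m)$.

## 8 Conclusion and future work

For independent jobs released together, the intuition that SJF is the worst case errs by a factor of at most $2m/(m+1)$, and identical processors already produce the largest error. Graham's bound has a canonical extension to uniform platforms, which covers every idle instant and can be used in existing validity tests for mode changes.

Two questions remain. First, Theorems 5 and 7 place the supremum of $\rho(s)$ over all $m$-processor platforms between $L_m$ and $1+\frac12\ln(2m-1)$, and we have not determined its leading constant. Second, the optimality statements of Theorems 1 and 4 use schedules whose priorities change. For FJP schedules upon a given platform, Theorem 2 shows that the worst ratio to the optimum lies between $\frac{m+1}{2m}\rho(s)$ and $\rho(s)$. We do not know its exact value in general.

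## References

[1] T. Ebenlendr and J. Sgall. Optimal and online preemptive scheduling on uniformly related machines. *Journal of Scheduling* 12 (2009), 517–527.

[2] S. Funk, J. Goossens and S. Baruah. On-line scheduling on uniform multiprocessors. *Proc. 22nd IEEE Real-Time Systems Symposium* (2001), 183–192.

[3] T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM* 25 (1978), 92–101.

[4] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45 (1966), 1563–1581.

[5] E. C. Horvath, S. Lam and R. Sethi. A level algorithm for preemptive scheduling. *Journal of the ACM* 24 (1977), 32–43.

[6] X. Jiang, N. Guan, X. Long and W. Yi. Semi-federated scheduling of parallel real-time tasks on multiprocessors. arXiv:1705.03245 (2017).

[7] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28 (1928), 161–170.

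[8] E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik* 21 (1913), 42–50 and 250–255.

[9] E. L. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *Journal of the ACM* 25 (1978), 612–619.

[10] P. Meumeu Yomsi, V. Nelis and J. Goossens. Scheduling multi-mode real-time systems upon uniform multiprocessor platforms. arXiv:1004.3687 (2010).

[11] V. Nélis, P. Meumeu Yomsi, B. Andersson and J. Goossens. Global scheduling of multi-mode real-time applications upon multiprocessor platforms. arXiv:1102.2094 (2011).
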